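# Least Solutions of Max-Min Affine Equations in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precise bounds for the variables of an affine program are given by the least solution of equations whose right-hand sides are maxima of minima of affine terms with non-negative coefficients. Monniaux and Seidl showed that *max-min* policy iteration finds this solution, but the known bound on its number of steps is exponential.

We give an exact deterministic algorithm for the same rational systems, bounded or not, whose smoothed complexity is polynomial. Suppose that the positive constants are perturbed by uniform noise of relative size η, drawn with linearly many bits. Then the expected time for solving the perturbed system is polynomial in its bit length and linear in 1/η. The coefficients are not perturbed, and one random factor shared by all positive constants suffices. The algorithm calls the recent polynomial-time method for fixed points of nonexpansive maps in the maximum norm.

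Without perturbation and without that subroutine, we also obtain a worst-case polynomial bound when every minimum has at most one non-constant argument.

**Keywords:** policy iteration · value iteration · interval analysis · smoothed analysis

## 1 Introduction

An abstract interpreter translates a program into monotone equations, and the least solution of these equations is the best invariant they can provide [8]. Value iteration approaches this solution from below, but may need infinitely many steps. Widening enforces termination at the price of precision.

Policy iteration needs no widening [7, 13]. Over the rationals, it applies to right-hand sides built from maximum, minimum and affine terms with non-negative coefficients. Gawlitza and Seidl compute the least solution by solving linear programs for a succession of *max*-policies [13]. Monniaux and Seidl replace the linear programs by an inner iteration over *min*-policies. They prove that the resulting algorithm terminates with the least solution, for bounded and for unbounded systems [17, Theorems 2–4]. They note that the number of policies could be exponential, although this never happened in their experiments.

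Some of these systems describe stochastic games. Those have recently become tractable, because fixed points of maps that are nonexpansive in the maximum norm can now be approximated in polynomial time [18]. General systems are not nonexpansive. Their terms may double values, large values of opposite signs may cancel, and the least solution may depend discontinuously on the constants. For example, the least solution of $x=c\vee((2x-1)\wedge5)$ jumps from 1 to 5 as soon as $c$ exceeds 1.

**Contributions.** We strengthen the theorem of Monniaux and Seidl by an algorithm that solves the same systems exactly and has polynomial smoothed complexity in the sense of Spielman and Teng [21].

- Take any system, and multiply all its positive constants by one factor drawn uniformly from a fine grid in $[1,1+\eta)$, where $0<\eta\le1$. The least solution of the resulting system is computed in expected time $\mathrm{poly}(L)/\eta$, where $L$ bounds its bit length. The same bound holds if the constants are perturbed independently (Theorem 1).
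- For an unperturbed system, let $N$ be the number of ways to choose one non-constant argument in each minimum that has one. A second algorithm computes the least solution in time $N\cdot\mathrm{poly}(L)$, however many maxima there are (Theorem 2). For bounds analysis of affine programs whose guards compare variables with constants, $N=1$.

The perturbation in the first result leaves the coefficients untouched. Cycles whose gain is exactly 1, or exponentially close to 1, therefore survive it, and so do constants of very different magnitudes.

Our first algorithm performs value iteration on different quantities than usual. For each term it records the *ratio* between the positive and the negative contributions. With these ratios frozen, the system splits into two halves that are nonexpansive on a logarithmic scale (Sections 4 and 5). Scaling the positive constants scales all updated ratios by the same factor. A maximal inequality then shows that the iteration converges quickly for most factors (Section 6).

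## 2 Systems of affine rational equations

A *system* $\Sigma$ over a set $X$ of $n$ unknowns consists of equations
$$x=\bigvee_{j\in J_x}\ \bigwedge_{i\in I_{x,j}}e_{x,j,i}\qquad(x\in X),\tag{1}$$
where $\vee$ is maximum and $\wedge$ is minimum. All index sets are finite, the sets $I_{x,j}$ are non-empty, and an empty maximum is $-\infty$. We call the minima *alternatives* and their arguments *terms*. A term has the form
$$e=b_e+\sum_{y\in X}a_{e,y}\,y,$$
with a rational *constant* $b_e$ and rational *coefficients* $a_{e,y}\ge0$. Let $E$ be the set of occurrences of terms, $m=|E|$, and $L$ the length of $\Sigma$ in binary. Each $\mathrm{poly}(L)$ stands for a fixed polynomial.

Unknowns take values in $\mathbb R\cup\{\pm\infty\}$. A term is $-\infty$ if one of its unknowns with positive coefficient is $-\infty$. Otherwise it is $\infty$ if one of them is $\infty$. The right-hand sides define a monotone map $f$ that commutes with suprema of increasing sequences. The least solution is therefore $\rho^*=\sup_kf^k(-\infty)$. It is also the least *post-solution*, that is, the least $\rho$ with $f(\rho)\le\rho$.

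For numbers $l\le u$, the *clipped* system $\Sigma[l,u]$ has the map
$$g(\rho)=l\vee(u\wedge f(\rho)).$$
Operations and inequalities on vectors are componentwise, and $\|\cdot\|$ is the maximum norm. We write $v^+=v\vee0$ and $v^-=(-v)\vee0$.

Our running example is
$$x=0\vee(y-1),\qquad y=(x+b)\wedge C\qquad(1<b<C).\tag{2}$$
Its least solution has $y=C$, which value iteration reaches after about $C/(b-1)$ rounds.

We use polynomial-time linear programming, rounding by continued fractions, and the following two results.

**Fact A** [19, Section 10.2]. Consider a non-empty polyhedron on which all coordinates are bounded below, given by rational inequalities of total length $s$. It is the convex hull of its vertices plus the cone generated by finitely many non-negative integer vectors, called *rays*. The entries of the rays, and the numerators and denominators in the vertices, have absolute value at most $2^{\mathrm{poly}(s)}$.

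**Fact B** ([18, Theorem 8], in the form stated in [10, Theorem 1]). Let $G:[0,1]^n\to[0,1]^n$ satisfy $\|G(z)-G(z')\|\le\|z-z'\|$. Suppose that an oracle evaluates $G$ at dyadic points to any requested precision. Then a deterministic algorithm finds a dyadic $z$ with $\|G(z)-z\|\le\delta$. Its numbers of queries and bit operations, including the bits exchanged with the oracle, are polynomial in $n$ and $\log(1/\delta)$.

## 3 Infinite values and exact rounding

Which entries of $f(\rho)$ equal $-\infty$ depends only on which entries of $\rho$ do. The unknowns with $\rho^*(x)=-\infty$ can thus be read off from $f^n(-\infty)$, and they do not depend on the constants. We delete these unknowns and all alternatives in which they occur. From now on $f^n(-\infty)$ is finite, and $n\le m$.

A *selection* $\mu$ picks, for each unknown $x$, either the upper bound or one term from every alternative of $x$. Define $f_\mu(\rho,z)(x)$ as $z$ in the first case, and as the maximum of the picked terms at $\rho$ in the second. Then
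$$z\wedge f(\rho)\le f_\mu(\rho,z),$$
and for each $(\rho,z)$ some selection attains equality. There are at most $2^n2^m\le4^m$ selections. For each of them, $f_\mu(\rho,z)\le\rho$ is a system of linear inequalities.

The first lemma is a quantitative counterpart of the symbolic upper bound in [17, Theorem 4].

**Lemma 1.** There is an integer $H=2^{\mathrm{poly}(L)}$, depending only on $L$, such that the following holds for $M=4H^2$. Let $u\ge M$, and let $\rho^\circ$ be the least solution of $\Sigma[-M,u]$. Then $\rho^*(x)=\rho^\circ(x)$ if $\rho^\circ(x)\le H$, and $\rho^*(x)=\infty$ otherwise.

*Proof.* Let $H_0=2^{\mathrm{poly}(L)}$ bound the absolute values of the finite entries of $f^k(-\infty)$ for $k\le n$. For $z\ge H_0$, let $\rho_z$ be the least fixed point of $z\wedge f$. The bound $z$ does not affect the first $n$ iterates, so $\rho_z\ge-H_0$. The valuations $\rho_z$ increase with $z$ and lie below $\rho^*$. By continuity their supremum solves $\Sigma$, so it equals $\rho^*$.

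Let $H\ge H_0$ be a common bound from Fact A for the polyhedra
$$\{(\rho,z)\mid \rho\ge-H_0,\ z\ge H_0,\ f_\mu(\rho,z)\le\rho\}.$$
The lower bound $-M$ is inactive at $\rho_u$, so $\rho^\circ=\rho_u$. Fix $x$ and $z\ge M$, and choose one of these polyhedra that contains $(\rho_z,z)$. There are two cases.

(a) Some ray has a positive $z$-entry and a zero $x$-entry. Let $v$ be a vertex with least $x$-entry. Moving from $v$ along this ray shows that $\rho_{z'}(x)\le v(x)$ for all $z'\ge H$. Hence $\rho^*(x)\le v(x)\le\rho_z(x)$, which gives $\rho^*(x)=\rho_z(x)\le H$.

(b) There is no such ray. Then in every ray the $x$-entry is at least $1/H$ times the $z$-entry. Therefore $\rho_z(x)\ge-H+(z-H)/H>H$.

If $\rho_u(x)\le H$, then case (a) holds for $z=u$. Otherwise $\rho^*(x)>H$, so case (b) holds for every $z\ge M$, and $\rho^*(x)=\infty$. ∎

Next, a lower bound that is nearly a post-solution determines the least solution exactly.

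**Lemma 2.** Let $\Sigma[l,u]$ have length at most $L$, map $g$ and least solution $\rho^\circ$.

1. The valuation $\rho^\circ$ has polynomial length and can be computed in time $4^m\mathrm{poly}(L)$.
2. There is $\gamma=2^{-\mathrm{poly}(L)}$, depending only on $L$, with the following property. Suppose that a real valuation $\sigma$ satisfies
$$l\le\sigma\le\rho^\circ\quad\text{and}\quad g(\sigma)\le\sigma+\gamma.\tag{3}$$
Then $\rho^\circ$ can be computed in polynomial time from any rational $\tau$ with $\|\tau-\sigma\|\le\gamma$.

*Proof.* Let $H'$ be a common bound from Fact A for the polyhedra
$$\{(\rho,t)\mid\rho\ge l,\ t\ge0,\ f_\mu(\rho,u)\le\rho+t\}.$$
Their points with $t=0$ are post-solutions, so they lie above $\rho^\circ$. The point $(\rho^\circ,0)$ belongs to one of the polyhedra, and is thus a vertex of it. We find it by minimizing $\sum_x\rho(x)$ subject to $t=0$ for each selection. This proves (1).

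Under (3), the point $(\sigma,\gamma)$ lies in one of the polyhedra. Write it as a convex combination of vertices plus a non-negative combination of rays. A vertex with $t>0$ has $t\ge1/H'$, so these vertices have total weight at most $H'\gamma$. They lie above $l$, and all other vertices lie above $\rho^\circ$. Hence
$$\rho^\circ-H'\gamma(u-l)\le\sigma\le\rho^\circ.$$
For a suitable $\gamma=2^{-\mathrm{poly}(L)}$, this gives $\|\tau-\rho^\circ\|<1/(2H'^2)$. The entries of $\rho^\circ$ have denominators at most $H'$, so continued fractions recover them. ∎

## 4 Constants of one sign

When all values have the same sign, nothing cancels, and Fact B applies after a logarithmic change of coordinates. Both this change of coordinates [1, 15] and the damping used below [6] are standard.

**Lemma 3.** The least solution of $\Sigma[l,u]$ can be computed in polynomial time in each of the following cases:

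1. $l=0$, and all constants are non-negative;
2. $l\le-1$, $u=0$, and all constants are non-positive.

*Proof.* Let $g$, $\rho^\circ$ and $\gamma$ be as in Lemma 2. We first construct a monotone self-map $h$ of a box that avoids zero.

In case (1), let $\alpha=g^n(0)$. For $\rho\ge0$, the support of $g(\rho)$ depends only on the support of $\rho$. So $\alpha$ and $\rho^\circ$ have the same support. Fix the other unknowns at 0, and let $h$ be the restriction of $g$ to the box with sides $[\alpha(x),u]$. We have $g(\lambda\rho)\le\lambda g(\rho)$ for $\lambda\ge1$. Together with monotonicity, this makes $h$ nonexpansive in the coordinates $\ln\rho(x)$.

In case (2), let $h=g\wedge(-\gamma/2)$ on the box $[l,-\gamma/2]^X$. The formula defining $h$ satisfies $h(\lambda\rho)\le\lambda h(\rho)$ for $0<\lambda\le1$. So $h$ is nonexpansive in the coordinates $-\ln(-\rho(x))$.

In both cases the change of coordinates is increasing, the least fixed point of $h$ is at most $\rho^\circ$, and $g\le h+\gamma/2$ on the box. All values in the box have absolute value between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$.

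Translate the new coordinates and divide them by a common integer $\mathrm{poly}(L)$, so that the box becomes $[0,\beta]$ inside the unit cube. For $z$ in the cube, let $T(z)$ be the valuation with coordinates $z\wedge\beta$, and let $G(z)$ be the coordinate vector of $h(T(z))$. Then $G$ is monotone and nonexpansive. It can be evaluated to $k$ bits in time polynomial in $k$, $L$ and the length of $z$. The map $T$ has a Lipschitz constant $\Lambda=2^{\mathrm{poly}(L)}$.

Put $\delta=\gamma/(2\Lambda)$, and let $z_\delta$ be the fixed point of the contraction $(1-\delta)G$. Iterating this contraction from any fixed point of $G$ gives a decreasing sequence. Hence $z_\delta$ lies below every fixed point of $G$, and $\sigma=T(z_\delta)\le\rho^\circ$. Moreover, $\|G(z_\delta)-z_\delta\|\le\delta$ gives $h(\sigma)\le\sigma+\gamma/2$. Thus $\sigma$ satisfies (3).

Apply Fact B to $(1-\delta)G$ with tolerance $\delta^2$. The returned point is within $\delta$ of $z_\delta$. Evaluating $T$ there to within $\gamma/2$ gives a rational point within $\gamma$ of $\sigma$, and Lemma 2 finishes the computation. ∎

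## 5 Ratio iteration

Consider the term $y-1$ in example (2). The ratio of its positive part to its negative part is $y$. Once this ratio is known to be at least $r\ge1$, the term is bounded below by $(1-1/r)y$. After this replacement no negative constant is left, and the least solution has $y=br\wedge C$. This is the next value of the ratio. Starting from $r=1$, we reach $C$ in about $\log_bC$ rounds, which is slow only if $b$ is barely larger than 1.

We now do the same for an arbitrary system $\Sigma$ of length $L$. Take $M$ from Lemma 1, and put
$$u=2^LM\sum_{e\in E}b_e^+.\tag{4}$$
This upper bound is chosen so that it scales with the positive constants. If some constant is positive, then $u\ge M$. Otherwise $u=0$ and $f(0)\le0$, so $\Sigma[-M,0]$ and $\Sigma[-M,M]$ have the same least solution. By Lemma 1, it suffices in both cases to compute the least solution $\rho^\circ$ of $\Sigma[-M,u]$. Let $g$ be the map of this clipped system.

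Take $\gamma\le1$ from Lemma 2, for a fixed polynomial bound on the length of $\Sigma[-M,u]$, and let $\theta=\gamma/4$. Define
$$P_e(\rho)=b_e^++\sum_ya_{e,y}\,\rho(y)^+,\qquad Q_e(\rho)=\theta+b_e^-+\sum_ya_{e,y}\,\rho(y)^-.$$
Then $P_e$ is non-decreasing, $Q_e$ is non-increasing, and $P_e-Q_e=e-\theta$. Let $W=2^{\mathrm{poly}(L)}$ bound all $P_e$ and $Q_e$ on $[-M,u]^X$, and put $\varepsilon=\theta/W$. We take $\gamma$ and $W$ to be powers of two. The parameters $M$, $\theta$, $W$ and $\varepsilon$ depend only on $L$.

The *ratios* of a valuation are
$$R(\rho)_e=\varepsilon\vee\frac{P_e(\rho)}{Q_e(\rho)}\qquad(e\in E).$$
The map $R$ is monotone, and on $[-M,u]^X$ its entries lie in $[\varepsilon,1/\varepsilon]$. For a vector $r\ge\varepsilon$ indexed by $E$, define the *frozen* terms
$$e[r](\rho)=(1-1/r_e)^+\,P_e(\rho)-(1-r_e)^+\,Q_e(\rho).\tag{5}$$
They are monotone in $\rho$ and in $r$. Let $g[r]$ be the map $g$ with every term frozen, and let $S(r)$ be its least fixed point. One round of our iteration is the monotone map
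$$\Phi(r)=R(S(r)).$$

To describe the limit of the iteration, put $\tilde g(\rho)=g[R(\rho)](\rho)$. This map is monotone as well. By (5), its terms are
$$e[R(\rho)](\rho)=\bigl(P_e(\rho)\vee\varepsilon Q_e(\rho)\bigr)-Q_e(\rho).\tag{6}$$
Let $\tilde\rho$ be the least fixed point of $\tilde g$, and let $\tilde r=R(\tilde\rho)$.

**Lemma 4.**

1. The valuation $S(r)\vee0$ is the least solution of the system, clipped to $[0,u]$, with terms
$$(1-1/r_e)^+\Bigl(b_e^++\sum_ya_{e,y}\,y\Bigr).$$
The valuation $S(r)\wedge0$ is the least solution of the system, clipped to $[-M,0]$, with terms
$$(1-r_e)^+\Bigl(-\theta-b_e^-+\sum_ya_{e,y}\,y\Bigr).$$
2. The vector $\tilde r$ is the least $r\ge\varepsilon$ with $\Phi(r)\le r$, and $S(\tilde r)\le\tilde\rho$.
3. On $[-M,u]^X$ we have $g-\theta\le\tilde g\le g$. In particular, $\tilde\rho\le\rho^\circ$.

*Proof.* (1) At most one of the two summands in (5) is non-zero. So $e[r](\rho)\vee0$ is the first displayed term, evaluated at $\rho\vee0$. Likewise, $e[r](\rho)\wedge0$ is the second displayed term, evaluated at $\rho\wedge0$. The operations $v\mapsto v\vee0$ and $v\mapsto v\wedge0$ commute with maximum and minimum. The iteration of $g[r]$ from $-M$ therefore splits into the iterations of the two systems, from $0$ and from $-M$ respectively. The claim follows by taking limits.

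(2) The valuation $\tilde\rho$ is a fixed point of $g[\tilde r]$. Hence $S(\tilde r)\le\tilde\rho$, and so $\Phi(\tilde r)\le\tilde r$. Conversely, let $\Phi(r)\le r$ and $\sigma=S(r)$. Then
$$\tilde g(\sigma)=g[\Phi(r)](\sigma)\le g[r](\sigma)=\sigma.$$
Thus $\tilde\rho\le\sigma$, and $\tilde r\le R(\sigma)=\Phi(r)\le r$.

(3) Since $\varepsilon Q_e\le\theta$, the value (6) lies between $P_e-Q_e=e-\theta$ and $e$. ∎

We call the two systems in Lemma 4(1) the *positive* and the *negative half*. Both are covered by Lemma 3. The resulting algorithm is shown in Fig. 1.

```
ratio_iterator(Σ) {
    r := { e ↦ ε | e ∈ E };
    loop {
        σ := S(r);                                  // Lemmas 3 and 4
        if (R(σ) ≤ (1+ε)² · r) return round(σ);     // Lemma 2
        r := R(σ), rounded down to multiples of ε²;
    }
}
```
**Fig. 1.** Ratio iteration.

Its speed is governed by a condition number. Put
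$$\Delta(r)=\sum_{e\in E}\ln(\tilde r_e/r_e).$$
Let $\kappa\in[0,\infty]$ be least such that, for all $r\ge\varepsilon$ and all $s>0$,
$$\Phi(r)\le\exp(s)\,r\quad\Longrightarrow\quad\Delta(r)\le\kappa s.\tag{7}$$

**Lemma 5.** Ratio iteration always terminates and returns $\rho^\circ$. It takes time at most $(1+\kappa)\,\mathrm{poly}(L)$.

*Proof.* Let $r^0,r^1,\dots$ be the successive values of $r$. The update is monotone, $r^0\le r^1$, and $\Phi(\tilde r)\le\tilde r$. So the sequence increases and stays below $\tilde r$. Its entries are multiples of $\varepsilon^2$ in $[\varepsilon,1/\varepsilon]$. Both halves therefore have length $\mathrm{poly}(L)$, and each round takes polynomial time.

Suppose that the test succeeds for $r$ and $\sigma=S(r)$. By Lemma 4,
$$\sigma\le S(\tilde r)\le\tilde\rho\le\rho^\circ.$$
As a function of $\ln r_e$, the value $e[r](\sigma)$ is continuous. Its derivative is $P_e/r_e$ for $r_e>1$ and $r_eQ_e$ for $r_e<1$, and both are at most $W$. Hence
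$$g(\sigma)\le g[R(\sigma)](\sigma)+\theta\le g[r](\sigma)+2\varepsilon W+\theta=\sigma+3\theta.$$
Thus (3) holds, and rounding gives $\rho^\circ$.

Now suppose that the test fails in round $k$, and let
$$s_k=\max_e\ln\bigl(\Phi(r^k)_e/r^k_e\bigr)>2\ln(1+\varepsilon).$$
Rounding down loses at most a factor $1+\varepsilon$, and no entry of $r$ decreases. So
$$\Delta(r^k)-\Delta(r^{k+1})\ge s_k-\ln(1+\varepsilon)>s_k/2>\varepsilon/2.$$
Since $0\le\Delta(r^k)\le2m\ln(1/\varepsilon)$ throughout, the iteration terminates. If $\kappa=0$, then (7) shows that the test never fails. If $0<\kappa<\infty$, then (7) gives $s_k\ge\Delta(r^k)/\kappa$, and therefore
$$\Delta(r^{k+1})\le\exp\bigl(-1/(2\kappa)\bigr)\,\Delta(r^k).$$
The test can fail only while $\Delta(r^k)>\varepsilon/2$. The number of rounds is thus at most $2+2\kappa\ln\bigl(4m\ln(1/\varepsilon)/\varepsilon\bigr)$. ∎

Our algorithm **Solve** runs ratio iteration and the enumeration of Lemma 2(1) in alternating steps. It takes the first answer and recovers $\rho^*$ by Lemma 1. It is deterministic and always exact, and its running time is at most
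$$\bigl(1+\min(\kappa,4^m)\bigr)\,\mathrm{poly}(L).\tag{8}$$

## 6 Perturbing the constants

We now show that $\kappa$ is rarely large along a line of systems. Let $\Sigma(t)$ have fixed coefficients and constants $b(t)=b+tw$, where $b$ and $w\ge0$ are rational vectors. Fix a rational $t_1\in[0,1)$ and a number $0<\eta\le1$ with
$$\eta\,b(t_1)^+\le w.\tag{9}$$

Let $L$ be the length of $\Sigma(t_1)$, and keep the corresponding parameters $M$, $\theta$ and $\varepsilon$ fixed. With these parameters, the definitions of Section 5 make sense for every real $t\le t_1$. They give $u(t)$, $S_t$, $\Phi_t$, $\tilde g_t$, $\tilde\rho_t$, $\tilde r(t)$ and $\kappa(t)$. Parts (1) and (2) of Lemma 4 remain valid, as their proofs do not use the sizes of the parameters. Define
$$F(t)=\sum_{e\in E}\ln\tilde r(t)_e,\qquad K(t)=\sup_{t'<t}\frac{F(t)-F(t')}{t-t'},\qquad V=2m\ln(1/\varepsilon).$$

The next lemma rests on one observation: a vector at which the iteration nearly stalls is an exact post-solution at a slightly earlier point of the line.

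**Lemma 6.** The function $F$ is non-decreasing on $(-\infty,t_1]$, and its values lie in an interval of length $V$. Moreover, $\kappa(t)\le K(t)/\eta$.

*Proof.* Let $t\le t_1$, $s>0$ and $t'=t-s/\eta$. We claim that
$$\Phi_t(r)\le\exp(s)\,r\quad\Longrightarrow\quad\tilde r(t')\le r.\tag{10}$$

By (9), we have $b(t')\le(1-s)\,b(t)^+$. Hence
$$b(t')^+\le\exp(-s)\,b(t)^+\quad\text{and}\quad u(t')\le\exp(-s)\,u(t),$$
where the second inequality uses (4). It follows that $\exp(-s)\,S_t(r)^+$ is a post-solution of the positive half at $t'$. Thus
$$S_{t'}(r)^+\le\exp(-s)\,S_t(r)^+.$$
The constants of the negative half at $t'$ are at most those at $t$, so $S_{t'}(r)^-\ge S_t(r)^-$.

Passing from $t$ to $t'$ therefore multiplies each numerator $P_e(S(r))$ by at most $\exp(-s)$, and it decreases no denominator $Q_e(S(r))$. Under the premise of (10), each quotient at $t'$ is thus at most $r_e$. Since also $r\ge\varepsilon$, we get $\Phi_{t'}(r)\le r$. Lemma 4(2) now proves (10).

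Taking $r=\tilde r(t)$ in (10) shows that $F$ is non-decreasing. Its range is bounded as stated because $\varepsilon\le\tilde r(t)\le\tilde r(t_1)\le1/\varepsilon$. Finally, the premise of (7) implies by (10) that
$$\Delta(r)\le F(t)-F(t')\le K(t)\,s/\eta.\qquad∎$$

The maximal inequality of Hardy and Littlewood [14] bounds the measure of the set on which $K$ is large. Our inputs are rational, so we need to count grid points instead.

**Lemma 7.** For all integers $B,k\ge1$, the number of multiples $t$ of $2^{-B}$ in $[0,t_1]$ with $K(t)>k$ is at most
$$2^{O(m)}+2^{B+1}V/k.$$
The constant in $O(m)$ is absolute.

*Proof.* We first cut $[-1,t_1]$ at $2^{O(m)}$ points such that $F(t)-kt$ is monotone on each remaining open interval. Consider the set
$$\{(\rho,t)\mid-1\le t\le t_1,\ -M\le\rho\le u(t_1),\ \tilde g_t(\rho)\le\rho\}.$$
By (4) and (6), $\tilde g_t(\rho)$ is computed from $(\rho,t)$ by affine operations and $O(m)$ binary maxima and minima. Fixing the outcome of each comparison writes the set as a union of $2^{O(m)}$ polytopes. Each is given by $O(m)$ inequalities, and so has $2^{O(m)}$ vertices.

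For an unknown $x$, project these polytopes to the coordinates $(t,\rho(x))$. The function $t\mapsto\tilde\rho_t(x)$ is the lower envelope of the resulting, possibly degenerate, polygons. It is affine between consecutive abscissas of their vertices and edge crossings. Cut at these $2^{O(m)}$ abscissas, for all $x$. Cut further where an entry of $\tilde\rho_t$ or of $b(t)$ changes sign, and then where some $P_e-\varepsilon Q_e$ does.

On each remaining interval, every $\tilde r(t)_e$ is a quotient of two positive affine functions of $t$. So $F'(t)-k$ is a rational function without poles there, and its numerator has degree at most $2m$. It vanishes identically or has at most $2m$ zeros. Cutting at the isolated zeros completes the subdivision.

Let $h=2^{-B}$, and discard the grid points $t$ for which $[t-h,t]$ contains a cut point. There are $2^{O(m)}$ of these. Let $t$ be a remaining grid point with $K(t)>k$, and choose $t'<t$ with $F(t)-F(t')>k(t-t')$. We claim that some multiple $t''<t$ of $h$ satisfies
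$$F(t)-F(t'')>\tfrac k2\,(t-t'').\tag{11}$$
If $t'\ge t-h$, then $F(t)-kt$ must be non-decreasing on $[t-h,t]$, and $t''=t-h$ will do. Otherwise, round $t'$ down to a multiple $t''$ of $h$. Then $t-t''\le2(t-t')$ and $F(t'')\le F(t')$, which gives (11).

Take the largest remaining point $t$ with $K(t)>k$, together with its interval $(t'',t]$. Continue with the largest such point that is at most $t''$, and so on. The chosen intervals are disjoint and cover all these points. By (11) and Lemma 6, their total length is at most $2V/k$. Their ends are multiples of $h$, so they contain at most $2V/(kh)$ grid points. ∎

**Lemma 8.** There is an absolute constant $c$ with the following property. Let $B\ge cm$, and let $D$ be a set of multiples of $2^{-B}$ in $[0,1)$. Suppose that for each $t\in D$ the system $\Sigma(t)$ has length at most $L$ and satisfies $\eta\,b(t)^+\le w$. Then the running times of **Solve** on the systems $\Sigma(t)$, $t\in D$, sum to at most $2^B\,\mathrm{poly}(L)/\eta$.

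*Proof.* At the cost of a factor $L$, we may assume that all these systems have the same length. Then **Solve** uses the same parameters for all of them. Put $t_1=\max D$. By (8) and Lemma 6, it suffices to bound
$$\sum_{t\in D}\min(K(t),4^m)\ \le\ \sum_{k=0}^{4^m-1}\bigl|\{t\in D\mid K(t)>k\}\bigr|.$$
By Lemma 7, the right-hand side is at most
$$2^B+4^m\,2^{O(m)}+2^{B+1}V\,(1+m\ln4).$$
For large enough $c$, this is at most $2^B\,\mathrm{poly}(L)$. ∎

We can now state the main result. Its noise model allows any pattern of shared and independent random numbers.

**Theorem 1.** The deterministic algorithm **Solve** computes the exact least solution of every system (1), including its infinite entries. Its running time satisfies the following bound.

Let $\Sigma$ have $m$ terms, let $0<\eta\le1$, and let $w_e\ge\eta\,b_e^+$ be rational numbers. Assign to each term $e$ an index $i(e)\in\{1,\dots,d\}$. Let $\xi_1,\dots,\xi_d$ be independent and uniform on the multiples of $2^{-B}$ in $[0,1)$, where $B\ge cm$. Let $\Sigma_\xi$ be the system with the coefficients of $\Sigma$ and the constants
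$$b_e+w_e\,\xi_{i(e)}.$$
If all systems $\Sigma_\xi$ have length at most $L$, then the expected running time of **Solve** on $\Sigma_\xi$ is at most $\mathrm{poly}(L)/\eta$.

*Proof.* Correctness was shown in Section 5. After dropping unused indices, we have $d\le m$. Partition the $2^{Bd}$ possible values of $\xi$ into lines of direction $(1,\dots,1)$. Each line starts at a point with a zero entry, so there are at most $d\,2^{B(d-1)}$ lines.

Along each line, the constants move in direction $w$. Their positive parts are at most $b_e^++w_e\le2w_e/\eta$. Lemma 8 therefore applies with $\eta/2$ in place of $\eta$. Summing over the lines and dividing by $2^{Bd}$ gives the bound. ∎

For $d=1$ and $w=\eta\,b^+$, the positive constants are multiplied by one common factor in $[1,1+\eta)$, and nothing else changes. For constants in $[-1,1]$, taking $w_e=\eta$ and one index per term gives the usual model of independent additive noise.

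The equations of a simple stochastic game have non-negative constants, so a common factor merely rescales their least solution. Any algorithm with the guarantee of Theorem 1 thus solves every such game in expected polynomial time. This explains why a subroutine as strong as Fact B appears in ours.

## 7 Extensions

### 7.1 Minima with constants

A guard that compares a variable with a constant produces a minimum with only one non-constant argument. The same is true of the upper bounds in a bounded system. Such minima can be handled in the worst case, without Fact B.

We use the following property of *max*-policy iteration ([13]; see [17, Corollary 1]). Suppose that every alternative has a finite upper bound. Start from $-\infty$, and in each round switch exactly those unknowns that can be strictly improved, each to a best alternative. Then the computed valuations increase, each is obtained by linear programming from the current policy, and the last one is the least solution.

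In particular, a system
$$x=l(x)\vee\bigl(u(x)\wedge e_x\bigr)\qquad(x\in X)\tag{12}$$
with one term $e_x$ per unknown is solved in polynomial time. After the first round all values are at least $l$. From then on an unknown can only switch to its second alternative, and it does so at most once.

For a general system, let $\nu_{x,j}$ be the number of non-constant terms in the alternative $(x,j)$, and put $N=\prod_{x,j}\max(1,\nu_{x,j})$.

**Theorem 2.** The least solution of every system (1) can be computed deterministically in time $N\cdot\mathrm{poly}(L)$.

*Proof.* By Lemma 1, it suffices to find the least solution $\rho^\circ$ of $\Sigma[-M,M]$. In each alternative, keep the constant terms and one non-constant term, if there is one. This can be done in $N$ ways. Each resulting system has right-hand sides at least as large as the original ones, and $\rho^\circ$ solves one of them. So $\rho^\circ$ is the pointwise minimum of their least solutions.

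It remains to solve in polynomial time a system of the form
$$x=-M\vee\bigvee_j\,(u_{x,j}\wedge e_{x,j}),$$
with numbers $u_{x,j}$ and terms $e_{x,j}$. We again call its least solution $\rho^\circ$.

We maintain a valuation $l\le\rho^\circ$, which starts at $-M$ and only increases. An alternative $(x,j)$ is *live* if $u_{x,j}>l(x)$. Let $u(x)$ be the least bound $u_{x,j}$ of a live alternative of $x$, or $l(x)$ if there is none. Consider the linear constraints
$$l\le\rho\le u,\qquad\rho(x)\ge e_{x,j}(\rho)\quad\text{for all live }(x,j).\tag{13}$$

Suppose that (13) is feasible. Every feasible $\rho$ is a post-solution, so $\rho^\circ\le\rho$. For a live alternative we get
$$e_{x,j}(\rho^\circ)\le e_{x,j}(\rho)\le u(x)\le u_{x,j},$$
and hence $\rho^\circ(x)\ge e_{x,j}(\rho^\circ)$. Thus $\rho^\circ$ is itself feasible, and we find it by minimizing $\sum_x\rho(x)$.

Suppose that (13) is infeasible. By Farkas' lemma, we can compute weights $\lambda_{x,j}\ge0$ of polynomial length for the live alternatives such that
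$$\sum_{x,j}\lambda_{x,j}\bigl(e_{x,j}(\rho)-\rho(x)\bigr)>0\quad\text{whenever }l\le\rho\le u.\tag{14}$$
If $x$ has positive total weight, let $e_x$ be the weighted average of its live terms. Otherwise let $e_x$ be the constant $l(x)$. Compute the least solution $\sigma$ of the system (12) with these terms.

An average is at most the maximum, so for each $x$ of positive weight,
$$u(x)\wedge e_x\le\bigvee_j\,(u_{x,j}\wedge e_{x,j}).$$
Hence $\rho^\circ$ is a post-solution of (12), and $\sigma\le\rho^\circ$. Since $l\le\sigma\le u$, inequality (14) gives an unknown $x$ of positive weight with $e_x(\sigma)>\sigma(x)$. By (12), this forces $\sigma(x)=u(x)$.

We may therefore raise $l(x)$ to $u(x)$, after which at least one more alternative is no longer live. This happens at most $m$ times. The entries of $l$ and $u$ are always $-M$ or one of the numbers $u_{x,j}$, so their lengths do not grow. ∎

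### 7.2 Guarded alternatives

Bounds analysis also uses the operators "?" and ";" of [17], which disable an alternative until a program point becomes reachable. After naming the tested expressions by auxiliary unknowns, we can model them as follows. An alternative may carry conditions of the forms $y\ge0$ and $y>-\infty$. It is *enabled* if all its conditions hold, and otherwise its value is $-\infty$.

**Corollary 1.** The guarantees of Theorems 1 and 2 extend to systems with guarded alternatives.

*Proof.* Let $A_0$ be the set of alternatives without conditions. Let $\rho_k$ be the least solution of the unguarded system with the alternatives in $A_k$, and let $A_{k+1}$ be the set of alternatives enabled at $\rho_k$. These sets increase, so $A_{k+1}=A_k$ for some $k\le m$. Then $\rho_k$ is a solution. By induction, every $\rho_k$ lies below every solution. This gives the bound of Theorem 2.

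For Theorem 1, consider one line of systems. By induction on $k$, both $A_k$ and $\rho_k$ are monotone in the line parameter $t$. So at most $(m+1)^2$ different sets $A_k$ occur along the line. Apply Lemma 8 to each of them, and sum over the lines as before. ∎

The bounds equations of a program with affine assignments, whose guards compare a variable with a constant, have $N=1$. Their least solution over the rationals is thus computable in polynomial time.

## 8 Related Work

Costan et al. introduced *min*-policy iteration for program analysis [7]. The algorithms of Gawlitza and Seidl [13] and of Monniaux and Seidl [17] are the closest predecessors of this paper. They compute least solutions of the same systems, with exponential bounds on the number of policies. We know of no earlier polynomial smoothed bound for the full class.

Bodirsky and Mamino study the corresponding constraint problem. They place its translation-invariant case in NP ∩ coNP and identify a polynomial class of restricted Horn clauses [4]. Chatterjee et al. classify min-max equations under halting and sign conditions [5]. Systems with non-negative constants arise from recursive stochastic games with positive rewards [9].

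For nonexpansive maps in the maximum norm, Soleymani and Farina gave a quasi-polynomial algorithm [20]. The polynomial algorithm is in a preprint of OpenAI [18], of which Fearnley has written an exposition [11]. Theorem 1 depends on that result through Lemma 3, which combines it with standard techniques. Our contribution is the passage from systems of one sign to systems with cancellation, in Sections 5 and 6.

Smoothed polynomial bounds for deterministic discounted and mean-payoff games are due to Loff and Skomra [16] and to Asadi, Chatterjee and Luo [2]. They perturb the weights independently, and their operators are nonexpansive. Freezing a ratio resembles condensation in geometric programming [3]. Deriving estimates for most parameter values from monotonicity in the parameter is known in analysis as Struwe's monotonicity trick [22]. The covering argument in Lemma 7 is the classical one for the maximal inequality [14].

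Interval analysis with guards against constants was known to be polynomial over the integers [12, 23]. Rational maps that act on a single variable are treated in [24]. Theorem 2 allows rational combinations of arbitrarily many unknowns.

## 9 Conclusion

The systems solved by *max-min* policy iteration can be solved exactly in smoothed polynomial time, and one random factor on the positive constants is enough. If every minimum has at most one non-constant argument, they can be solved in polynomial time in the worst case.

Theorem 1 bounds the expected time for the perturbed system. It gives no worst-case polynomial bound for general systems, and it does not bound the number of steps of *max-min* policy iteration itself. We have not implemented the algorithms. It would be useful to know how ratio iteration performs when its two halves are solved by policy iteration, and whether the analysis extends to floating-point operators.
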